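# Sharp Accuracy Thresholds for Evidence Acquisition via Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Acquisition policies are often trained by distillation: a teacher that sees a complete record chooses masks and targets, and a student fits the targets from the unmasked evidence. We determine how accurate the student must be, over all teachers, mask samplers and teacher–student interactions. Suppose there are $K$ evidence groups and extra evidence does not hurt the predictor. To match the best $t$-query policy using $b\le K-t$ queries, excess cross-entropy $\delta\approx\binom bt/\binom Kt$ is necessary and sufficient, up to polynomial factors in $K$. Under acquisition prices, the best approximation factor is $\Theta(K/\log(1/\delta))$. At inverse-polynomial accuracy there are therefore problems, solvable with $O(\log K)$ queries, on which no scheme can guarantee a saving of 1% over buying everything. A teacher does help on favorable instances. If its proposals predict a policy's final subset with cross-entropy $I$, accuracy $K^{-O(1+I)}$ suffices to match that policy within any fixed tolerance. This requires neither margins nor knowledge of the query order, and the exponent is optimal up to a logarithmic factor. Finally, a bounded number of distillation rounds loses a factor $\Omega(K)$ at every positive $\delta$.

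## 1 Introduction

A complete training record shows what every choice of evidence would have achieved. A deployed policy must make that choice one query at a time, without the label or the values it has not bought. Distillation tries to turn the first kind of knowledge into the second through supervised learning.

Subset Lattice Distillation (SLD; Zhang et al., 2026) is a concrete example. It plans backward over the $2^K$ subsets of each record and trains a student on uniformly sampled masks. Its global regret bound scales as $\sqrt{2^K(\mathcal E_{\rm priv}+\mathcal E_{\rm fit})}$. Here $\mathcal E_{\rm fit}$ is the student's excess cross-entropy, and $\mathcal E_{\rm priv}$ is a discrepancy that training cannot remove. Its authors also give sufficient margin conditions, and note that these do not yield polynomial sample complexity. Could a better teacher, a better mask sampler or repeated distillation remove these obstacles?

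There is reason to hope so. The usual source of exponential difficulty in sequential decisions is exploration, and a teacher that scores the whole lattice has nothing to explore.

Our key observation is that *lucky subsets hide the predictable one*. Suppose one successful subset can be identified from the initial evidence, while $M$ others succeed by chance. The teacher sees them all succeed. Whatever masks and targets it chooses, a student that recognizes the predictable subset gains only about $1/M$ in cross-entropy. This obstruction has a limit: if lucky subsets are too numerous, a few random purchases will contain one. We show that the balance between these two effects governs the worst case over all acquisition problems.

**Contributions.**

- **A sharp accuracy threshold.** We find the fitting error needed by the best distillation scheme, up to polynomial factors (Theorem 1), and the best cost ratio at a given error, up to constants (Theorem 2). The factor $2^K$ is unavoidable for every teacher.
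- **A consistent use of hindsight.** A teacher that only proposes final subsets can be converted into a near-optimal adaptive policy. The accuracy needed is controlled by the teacher's cross-entropy (Theorem 3).
- **A lower bound on rounds.** Planning within records cannot replace repeated fitting. Matching $t$ queries can require all $t$ rounds of backward induction (Theorem 4).

## 2 Related Work

Supervised acquisition methods clone oracle rollouts (Valancius et al., 2024), imitate soft hindsight targets (Zhang et al., 2026; Meng et al., 2026), or fit decisions backward over subsets (Wang et al., 2015; Feng et al., 2026). Rezvan et al. (2026) bound sample sizes for finite-valued features with incomplete training data. Imitating a privileged expert can be inconsistent (Warrington et al., 2021), and it succeeds under decodability assumptions (Cai et al., 2024; Song et al., 2025). These analyses concern particular teachers or estimators. Our lower bounds allow every teacher, including one that adapts to earlier students.

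A second line of work studies reductions to supervised learning. Beygelzimer and Langford (2009) bound all reductions from partial-label learning to binary classification. Osokin et al. (2017) find exponential calibration constants for particular structured surrogates. Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles permit exploration. Sriraman et al. (2026) prove an exponential cost for offline imitation of a noisy expert, which interaction removes. In our setting the loss of every subset is observed, and the barrier survives interaction.

Several of our tools are classical. Lemma 1 is policy search by dynamic programming (Bagnell et al., 2003), analyzed through the performance-difference identity (Kakade and Langford, 2002). Hiding a fixed set inside a random one is familiar from sunflower bounds (Alweiss et al., 2021). Our hint argument uses multiplicative weights as in Trevisan et al. (2009). The lower bounds draw on planted-versus-null arguments for statistical queries (Feldman et al., 2017), an inequality in the style of Chang (2002), pointer chasing (Nisan and Wigderson, 1993), and adaptivity separations for statistical queries (Kasiviswanathan et al., 2011).

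## 3 Problem Formulation

**Acquisition.** We use the static setting of Zhang et al. (2026). A record $W=(X^{(0)},X^{(1)},\dots,X^{(K)},Y)$ takes values in a finite set, and $K\ge2$. The evidence $X^{(0)}$ is mandatory. After buying $S\subseteq[K]$, a policy sees $H_S=(S,X^{(0)},X_S)$ and either stops or buys another group. Policies may randomize and keep memory.

A fixed terminal rule has realized loss $\rho_W(S)\in[0,1]$. Prices satisfy $c_m\ge0$ and $\sum_mc_m\le1$, and $c(S)$ is the price of $S$. A policy with final set $S_\pi$ has cost
$$J(\pi)=\mathbb E[\rho_W(S_\pi)+c(S_\pi)].$$
It has *budget* $b$ if $|S_\pi|\le b$ always. Let $J^\star$ be the optimal cost and $J_t^\star$ the optimum under budget $t$. Deterministic policies attain both.

An instance is *monotone* if $\mathbb E[\rho_W(S')\mid H_S]\le\mathbb E[\rho_W(S)\mid H_S]$ whenever $S\subseteq S'$. Every instance with a Bayes-optimal terminal rule is monotone. Logarithms are natural.

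**Distillation.** A *fit* is a kernel $q(S,a,z\mid W)$ that draws a mask $S$, a tag $a$ and a label $z$ from a complete record. Tags and labels each take at most $2^K$ values. A tag can specify an action, a price multiplier or a discarded example, and random labels represent soft targets. Let $\bar p(\cdot\mid H_S,a)$ be the resulting conditional law of $z$. A student $f$ is *$\delta$-accurate* if
$$\mathcal E_{\rm fit}(f)=\mathbb E\,D_{\rm KL}\big(\bar p(\cdot\mid H_S,a)\,\|\,f(\cdot\mid H_S,a)\big)\le\delta .$$

A *scheme* knows the terminal loss and the prices. In each *round* it submits a collection of fits and receives a $\delta$-accurate student for each, as a complete function. Later fits may depend arbitrarily on earlier students. The scheme finally outputs a policy. Its computation is unrestricted, and its guarantee must hold for every choice of $\delta$-accurate students. In our lower bounds it also knows the family containing the instance.

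The distillation stage of SLD is a one-round scheme. On-policy imitation and backward risk regression are multi-round schemes. Regression on a target in $[0,1]$ is covered by Bernoulli labels, because Pinsker's inequality bounds the excess squared loss by $\delta/2$.

## 4 Rollout Distillation

**Overview.** Our schemes share one backward pass, whose targets are the realized costs of the policy's own continuations. They differ in how masks are chosen. Random masks give the worst-case guarantees, and teacher-guided masks give the instance-dependent guarantee.

### 4.1 Rollout regression

Fix layers $0\le i_0<i_1\le K$. *Mask weights* are known functions $v_S=v_S(H_S)\ge0$ with $\sum_{|S|=i}v_S\le1$ for every record and every $i$.

> **Algorithm 1: rollout distillation.**
>
> 1. Let $\widehat\pi$ stop at all masks of size $i_1$. Repeat steps 2–4 for $i=i_1-1,\dots,i_0$.
> 2. For $|S|=i$ and a valid action $a$, let $G_W(S,a)\in[0,2]$ be the final value of $\rho_W+c$ after taking $a$ and then following $\widehat\pi$.
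> 3. Submit a fit that draws each such $(S,a)$ with probability $v_S/(K+1)$, with a Bernoulli label of mean $G_W(S,a)/2$. The remaining probability goes to a discard tag.
> 4. On layer $i$, let $\widehat\pi(H_S)$ minimize the student's prediction over valid actions.
>
> **Online:** buy a uniformly random set of $i_0$ groups, then follow $\widehat\pi$.

**Lemma 1 (Covered policies).** *Let $\pi'$ be a budget-$i_1$ policy with the same random start. Suppose that, given $W$, it visits each $S$ with $i_0\le|S|<i_1$ with probability at most $Cv_S$. Then*
$$J(\widehat\pi)\le J(\pi')+3K^{3/2}\sqrt{C\delta}.$$

### 4.2 Random padding

A deterministic policy visits one mask per layer, so random masks cover it poorly. The same policy with some additional random purchases is covered much better.

For budgets $t\le b$, we take $i_0=b-t$, $i_1=b$ and $v_S=1/\binom K{|S|}$. For positive prices, we take $i_0=0$ and $i_1=K$. Each group receives the *key* $c_mu_m$, where the $u_m$ are independent and uniform on $[0,1]$. The weight $v_S$ is the probability that $S$ is an initial segment in increasing key order.

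### 4.3 Teacher-guided masks

A *subset teacher* assigns to each record a distribution $\mu_W$ on subsets of $[K]$. A *word* $\omega$ is a sequence of at most $K$ symbols $\mathsf{buy}$ and at most $\ell$ *hints* $(m,\sigma)\in[K]\times\{\pm1\}$. Each word defines a teacher $\mu^\omega_W$ and a mask $S^\omega$, starting from $\mu_W$ and $\varnothing$.

- A hint $(m,\sigma)$ multiplies $\mu^\omega_W(B)$ by $\exp(\sigma\eta\mathbf 1\{m\in B\})$ and renormalizes. Here $\eta>0$ is a step size. The mask is unchanged.
- A $\mathsf{buy}$ adds the unbought group $m$ with the largest $\widehat\theta^\omega_m$. The teacher is unchanged.

The student $\widehat\theta^\omega$ comes from the fit with mask $S^\omega$, a uniform tag $m\in[K]$, and label $\mathbf 1\{m\in B\}$ for $B\sim\mu_W^\omega$.

Each word describes a deterministic policy, so $\mathbf 1\{S^\omega=S\}$ is a function of $H_S$. With $N$ the number of words, we run Algorithm 1 using $i_0=0$, $i_1=K$ and $v_S=|\{\omega:S^\omega=S\}|/N$.

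**Computational scope.** Random padding uses at most $K$ fits, and each training example needs one rollout. Teacher-guided masks use at most $N$ further fits. These take $K$ rounds, since $S^\omega$ depends only on students for words with fewer buys.

## 5 From Fitting Error to Online Cost

### 5.1 The accuracy threshold

For $1\le t\le b\le K$, put
$$\kappa=\binom Kt\Big/\binom bt .$$

**Theorem 1 (Accuracy threshold).** *Let all prices be zero.*

*(a) If $t+b\le K$, a scheme with $t$ fits outputs, on every monotone instance, a budget-$b$ policy with*
$$J(\widehat\pi)\le J_t^\star+3K^{3/2}\sqrt{\kappa\delta}.$$

*(b) Let $2\le M\le\kappa/2$, $\delta\ge256K^2/M$, $F\ge1$ and $0<\eta<1$. There is a family of instances with a common Bayes-optimal terminal rule, records of $\mathrm{poly}(K,\log(F/\eta))$ bits, and $J_t^\star=0$, for which the following holds. For every scheme with at most $F$ fits and a budget-$b$ output, some instance and some $\delta$-accurate students give*
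$$\mathbb EJ(\widehat\pi)\ge1-\eta-\frac{M+1}{\kappa}.$$

Thus $\delta\le\varepsilon^2/(9K^3\kappa)$ guarantees regret $\varepsilon$. For $\kappa\ge16$, the error $\delta=2048K^2/\kappa$ permits regret above $1/2$.

At $t=b=\lfloor K/2\rfloor$ we have $\kappa\ge2^K/(K+1)$. No choice of teacher or mask sampler can therefore improve SLD's coverage factor $2^K$ by more than a polynomial.

### 5.2 The optimal cost ratio

**Theorem 2 (Price of distillation).** *Let $0<\delta<1$.*

*(a) A scheme with $K$ fits achieves, on every monotone instance with positive prices,*
$$J(\widehat\pi)\le\Big(1+\frac K{\log(1/\delta)}\Big)J^\star+5K^2\delta^{0.3}.$$

*(b) Let $0<\eta<1/3$, and suppose $t=\lceil\eta^{-1}\log(512K^2/(\eta\delta))\rceil\le(1-\eta)K$. For every $F$ there is a family as in Theorem 1(b), now with prices $1/K$, such that $J^\star\le t/K$. Every scheme with at most $F$ fits has $\mathbb EJ(\widehat\pi)\ge1-3\eta$ for some instance and some $\delta$-accurate students.*

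In (b), buying everything costs exactly 1. For $\delta\le K^{-10}$, the additive term in (a) is at most $5/K$. Allowing that term, the optimal factor is
$$\Theta\big(K/\log(1/\delta)\big)\qquad\text{for }e^{-c_0K}\le\delta\le K^{-10},$$
where $c_0>0$ is an absolute constant. A scheme with no hindsight planner attains it.

### 5.3 When the teacher helps

For a deterministic policy $\pi$, define the teacher's cross-entropy
$$I(\pi)=\mathbb E\log\frac1{\mu_W(S_\pi)}.$$

**Theorem 3 (Transfer from subset proposals).** *Fix a subset teacher, $I\ge0$ and $0<\varepsilon<1$. There are a $2K$-round scheme and an accuracy*
$$\delta=K^{-O((1+I)/\varepsilon^3)}$$
*such that, on every monotone instance, $J(\widehat\pi)\le J(\pi)+\varepsilon$ for every deterministic policy with $I(\pi)\le I$. The scheme uses at most $1/\delta$ fits.*

*Conversely, the family in Theorem 2(b) has a single subset teacher for which, on every instance, some policy has $J(\pi)\le t/K$ and $I(\pi)\le\log(257K^2/\delta)$.*

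For fixed $\varepsilon\le1/4$ and $1\le I\le c_0K$, the required value of $\log(1/\delta)$ therefore lies between $I-O(\log K)$ and $O(I\log K)$.

Two teachers illustrate the result. Suppose the optimal policy always ends in one of the $C$ best subsets in hindsight. The uniform distribution on those subsets then gives $I\le\log C$. Alternatively, take the soft lattice teacher $\mu_W(S)\propto e^{-(\rho_W(S)+c(S))/T}$. Then
$$I(\pi)=\frac{J(\pi)-\mathbb EV_T}{T},\qquad V_T=-T\log\sum_Se^{-(\rho_W(S)+c(S))/T}.$$
The teacher's advantage thus determines the accuracy needed and leaves no irreducible regret. Bounded $I$ needs only inverse-polynomial accuracy, however many adaptive queries the policy makes.

### 5.4 How many rounds are needed

**Theorem 4 (Rounds).** *Let $r,w\ge1$ and $t=(r+1)w\le b\le K$, with zero prices. Let $F\ge1$ and $0<\delta,\eta<1$. There is a family with binary labels, a common Bayes-optimal terminal rule, records of $\mathrm{poly}(K,\log(F/(\delta\eta)))$ bits, and $J^\star_t=0$, for which the following holds. For every $r$-round scheme with at most $F$ fits and a budget-$b$ output, some instance and some $\delta$-accurate students give*
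$$\mathbb EJ(\widehat\pi)\ge1-\eta-(r+1)(b/K)^w .$$

With $w=1$, the $t$ rounds of Theorem 1(a) are exactly optimal when $tb=o(K)$.

For a cost ratio, take $b=\lfloor K/2\rfloor$, $w=\lceil\log_2(8(r+1))\rceil$ and prices $1/K$. The truncation argument of Appendix B.4 shows that $r$ rounds lose a factor $\Omega(K/(r\log(r+1)))$. For one-round methods such as SLD, this factor is $\Omega(K)$ whatever the teacher.

Appendix A proves the upper bounds. Appendices B and C prove the lower bounds.

## 6 Conclusion

In the worst case, random padding and rollout regression use student accuracy as well as any hindsight teacher can. A teacher is useful when its proposals concentrate on subsets that a good online policy reaches. Repeated fitting can then recover the query order.

The lower bounds concern guarantees obtainable from fitting error, and they do not count records. In the family of Theorem 1(b), a direct search over policies succeeds with polynomially many raw records. Such a search lies outside the model, as does learning a full generative model of the evidence. Two logarithmic gaps remain open: $\log K$ in the exponent of Theorem 3, and $\log t$ in the number of rounds when $b$ is proportional to $K$.

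## Reproducibility Statement

The results are theoretical, and all proofs appear in the appendices.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- A. Beygelzimer, J. Langford. The offset tree for learning with partial labels. *KDD*, 2009.
- Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. arXiv:2412.00985, 2024.
- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 2002.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- J. Feng, Q. Li, Y. Li. BRiG-AFA: Bellman risk-to-go learning for non-myopic active feature acquisition. arXiv:2608.02305, 2026.
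- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- Y. Meng, Z. Ding, R. Grossman, Y. Chen. Active feature acquisition by distilling an oracle teacher. arXiv:2611.26598, 2026.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
- R. Rezvan, V. Schütz, H. Wu, L. Aronsson, M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles. arXiv:2502.08632, 2025.
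- Y. Song, D. Rohatgi, A. Singh, J. A. Bagnell. To distill or decide? arXiv:2510.03207, 2025.
- V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need. arXiv:2606.30923, 2026.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- M. Valancius, M. Lennon, J. Oliva. Acquisition conditioned oracle for nongreedy active feature acquisition. *ICML*, 2024.
- J. Wang, K. Trapeznikov, V. Saligrama. Efficient learning by directed acyclic graph for resource constrained prediction. *NeurIPS*, 2015.
- A. Warrington, J. W. Lavington, A. Ścibior, M. Schmidt, F. Wood. Robust asymmetric learning in POMDPs. *ICML*, 2021.
- Y. Zhang, Y. Song, J. Zhang, J. Sun, H. Wang, S. Bhatt, H. Huang. Evidence acquisition and stopping via lattice distillation. arXiv:2606.09433, 2026.

## Appendix A. Rollout Distillation: Analysis and Proofs

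### A.1 Two facts about online policies

A policy that reaches $S$ has seen only evidence contained in $H_S$. Hence:

**(O)** Given $W$, the probability that a policy reaches $S$ and takes action $a$ there is a function of $H_S$.

**Lemma 2 (Extra purchases).** *On a monotone instance, let $\pi$ be deterministic and suppose $S_{\pi'}\supseteq S_\pi$ always. Then $\mathbb E\rho_W(S_{\pi'})\le\mathbb E\rho_W(S_\pi)$.*

*Proof.* Run $\pi$ and then $\pi'$, skipping purchases already made. This online procedure ends at $S_{\pi'}$. Let $x_{S,m}(H_S)$ be its probability of buying $m$ at $S$ in the second phase. The difference of expected losses is
$$\sum_{S,m}\mathbb E\big[x_{S,m}(H_S)\,(\rho_W(S\cup\{m\})-\rho_W(S))\big].$$
Each term is nonpositive after conditioning on $H_S$. ∎

### A.2 Proof of Lemma 1

Put $Q(H_S,a)=\mathbb E[G_W(S,a)\mid H_S]$. Since $v_S$ depends only on $H_S$, the conditional mean of the label is $Q(H_S,a)/2$. Let $e_S$ be the vector of errors $2f(1\mid H_S,a)-Q(H_S,a)$ over valid actions. Pinsker's inequality gives, on each fitted layer,
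$$\mathbb E\sum_{|S|=i}v_S\|e_S\|_2^2\le2(K+1)\delta .$$
The greedy choice satisfies $Q(H_S,\widehat\pi(H_S))-Q(H_S,a)\le\sqrt2\|e_S\|_2$ for every valid $a$.

Along a path of $\pi'$, the differences $G_W(S,\widehat\pi(H_S))-G_W(S,a)$ telescope. Their sum is the cost of $\widehat\pi$ from the initial mask minus the cost of the path. Let $x_{S,a}$ be the probabilities in (O) for $\pi'$. Then
$$J(\widehat\pi)-J(\pi')=\sum_{i=i_0}^{i_1-1}\mathbb E\sum_{|S|=i}\sum_ax_{S,a}\big[Q(H_S,\widehat\pi(H_S))-Q(H_S,a)\big].$$
On each layer the $x_{S,a}$ sum to at most one, and $\sum_ax_{S,a}\le Cv_S$. By Cauchy–Schwarz, each layer contributes at most $2\sqrt{(K+1)C\delta}$. There are at most $K$ layers, and $2K\sqrt{K+1}\le3K^{3/2}$. ∎

### A.3 Proof of Theorem 1(a)

Let $\pi$ be a deterministic optimal budget-$t$ policy, and let $A_j$ be the set of its first $j$ queries. The policy $\pi'$ buys a uniform $(b-t)$-set and then simulates $\pi$. Whenever $\pi$ requests a group that is already held, $\pi'$ buys a uniformly random new group. It stops when $\pi$ stops. It has budget $b$, and $J(\pi')\le J_t^\star$ by Lemma 2.

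Fix $W$. After $j$ simulated queries, the mask is uniform among the supersets of $A_j$ of size $b-t+j$. Indeed, if this holds at step $j$, the law of the next mask is invariant under permutations fixing $A_{j+1}$ pointwise. These permutations act transitively on its possible values.

The ratio of a visit probability to $v_S$ is therefore at most
$$\kappa_j=\frac{\binom K{b-t+j}}{\binom{K-j}{b-t}}=\frac{\binom Kj}{\binom{b-t+j}j}.$$
For $j<t$, the assumption $t+b\le K$ gives $\kappa_{j+1}/\kappa_j=(K-j)/(b-t+j+1)\ge1$. Thus $\kappa_j\le\kappa_t=\kappa$, and Lemma 1 applies with $C=\kappa$. ∎

### A.4 Proof of Theorem 2(a)

Put $L=\log(1/\delta)$. Let $\pi$ be deterministic and optimal, with $A_j$ as above. The policy $\pi'$ draws keys as in Section 4.2 and simulates $\pi$. Before the $j$-th query, whose identity it already knows, it buys all unbought groups with key at most $c(A_j)/L$, in key order. It then buys the requested group if necessary.

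Given $W$, the expected price of the padding is at most
$$\sum_mc_m\Pr\big(c_mu_m\le c(S_\pi)/L\big)\le Kc(S_\pi)/L .$$
Lemma 2 gives $J(\pi')\le(1+K/L)J^\star$.

Fix $W$ and $S$. If $\pi'$ visits $S$, then for some $j\in\{0,\dots,K\}$ with $A_j\subseteq S$ the following event $E_j$ occurs: every key outside $S$ exceeds both $c(A_j)/L$ and every key in $S\setminus A_j$. This event does not involve the keys in $A_j$.

Let $E'_j$ be the independent event that all keys in $A_j$ are at most $c(A_j)/L$. It is certain for $j=0$. For $j\ge1$, the inequality $\log x\le x/e$ gives
$$\Pr(E'_j)=\prod_{m\in A_j}\min\Big\{1,\frac{c(A_j)}{Lc_m}\Big\}\ge\exp\Big(-\sum_{m\in A_j}\frac{Lc_m}{e\,c(A_j)}\Big)=e^{-L/e}.$$
On $E_j\cap E_j'$, the set $S$ is an initial segment. Hence $\Pr(E_j)\le e^{L/e}v_S$.

Lemma 1 now applies with $C=(K+1)\delta^{-1/e}$. Its error term is at most $5K^2\delta^{0.3}$, since $(1-1/e)/2>0.3$. ∎

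### A.5 Proof of the upper bound in Theorem 3

Set $\eta=\varepsilon/9$ and $\ell=\lceil2(1+I)/\eta^3\rceil$. A word is determined by its number of buys and its list of hints, each marked with the number of preceding buys. Thus $N\le(K+1)(4K^2)^\ell$. Take $\delta=\eta^3/(K^3N)$. This has the claimed order, and $N+K\le1/\delta$.

Let $\theta_m^\omega(H_S)=\mathbb E[\mu_W^\omega(\{B:m\in B\})\mid H_S]$. The event $\{S^\omega=S\}$ is determined by $H_S$, so $\theta^\omega_m$ is the conditional label mean in the fit for $\omega$. By Pinsker's and Markov's inequalities,
$$\Pr\big(\|\widehat\theta^\omega-\theta^\omega\|_\infty>\eta\text{ at }H_{S^\omega}\text{ for some fitted }\omega\big)\le\frac{NK\delta}{2\eta^2}\le\eta .\tag{1}$$

Fix a deterministic $\pi$ with $I(\pi)\le I$. We construct a comparison policy $\pi'$ that builds a word online. The scheme does not need to know $\pi'$. At word $\omega$ and mask $S=S^\omega$, put $y_m=\Pr(m\in S_\pi\mid H_S)$ and apply the first applicable rule.

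1. If $S\supseteq S_\pi$, stop. This can be checked by simulating $\pi$ on $H_S$.
2. If $\|\widehat\theta^\omega-\theta^\omega\|_\infty>\eta$, give up and stop.
3. If $|y_m-\theta^\omega_m|>\eta$ for some $m$, append the hint $(m,\operatorname{sign}(y_m-\theta_m^\omega))$ for the least such $m$. If $\ell$ hints have already been used, give up instead.
4. Otherwise append $\mathsf{buy}$.

The event that $\pi'$ reaches a given word with mask $S$ is determined by $H_S$. Conditioning on this event therefore changes neither $y$ nor $\theta^\omega$.

*Few hints are used.* The potential $\Phi=\log(1/\mu^\omega_W(S_\pi))$ is nonnegative and starts with mean at most $I$. A buy leaves it unchanged. By Hoeffding's lemma, a hint $(m,\sigma)$ changes it by at most
$$-\sigma\eta\big(\mathbf 1\{m\in S_\pi\}-\mu^\omega_W(\{B:m\in B\})\big)+\eta^2/8 .$$
Under rule 3, the conditional mean of this quantity is at most $-\eta^2/2$. The expected number of hints is therefore at most $2I/\eta^2$, so $\ell$ hints are used with probability at most $\eta$. Together with (1), this shows that $\pi'$ gives up with probability at most $2\eta$.

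*Few purchases are wasted.* Under rule 4, the first query $m^*$ of $\pi$ outside $S$ is determined by $H_S$. Hence $y_{m^*}=1$ and $\widehat\theta^\omega_{m^*}\ge1-2\eta$. The purchased group $m$ has at least this estimate, so $y_m\ge1-4\eta$. Summing over purchases gives
$$\mathbb E\,c(S_{\pi'}\setminus S_\pi)\le4\eta\,\mathbb E\,c(S_{\pi'})\le4\eta .$$

*Combining the bounds.* If $\pi'$ completed $\pi$ after giving up, Lemma 2 would bound its expected loss by that of $\pi$. Giving up adds at most $2\eta$. Hence $J(\pi')\le J(\pi)+6\eta$.

Every mask visited by $\pi'$ has $v_S\ge1/N$. Lemma 1 with $C=N$ adds at most $3\eta^{3/2}\le3\eta$. The total is at most $9\eta=\varepsilon$. ∎

## Appendix B. Lucky Subsets: The Accuracy Lower Bound

### B.1 The family

Let $n=\binom Kt$, and choose $p=2^{-s}$ with $M/2<pn\le M$. Since $2\le M\le n/2$, we have $1\le s<K$. Identify subsets of $[K]$ with elements of the field $\mathbb F_{2^K}$.

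Under the *null law* $P_0$, the mandatory evidence is uniform on $\{0,1\}^d$, where $d$ is chosen below. Independently, the groups $X^{(m)}$ are independent uniform polynomials of degree less than $4K$ over this field. For each $t$-set $B$, put
$$\zeta_B=\sum_{m\in B}X^{(m)}(B).$$
Call $B$ *winning* if the first $s$ bits of $\zeta_B$ vanish, and let $\xi_B$ indicate this event. Let $Y_B$ be the next bit.

The label is the set of pairs $(B,Y_B)$ with $B$ winning. Naming one of these pairs costs 0, naming any other pair costs 2, and deferring costs 1. The construction has the following property under $P_0$.

**(P)** Given $H_S$, the $\zeta_B$ with $B\subseteq S$ are determined. Those with $B\not\subseteq S$ are uniform and $4K$-wise independent.

To verify (P), take at most $4K$ distinct sets not contained in $S$. The evaluations of the unobserved polynomials at these points are independent and uniform. Each sum $\zeta_B$ uses at least one of them, and different sums use disjoint evaluations.

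Write $P_B=P_0(\cdot\mid\xi_B=1)$. Number the $t$-sets by $\mathbb Z_n$, and consider maps
$$h(u)=\beta_0+\sum_{i=1}^d\beta_iu_i\bmod n .$$
For uniform coefficients, the values $h(u)$ are uniform and pairwise independent. The instance $P_h$ draws $X^{(0)}=u$ uniformly and draws the rest of the record from $P_{h(u)}$.

The terminal rule names $(B,Y_B)$ if it sees a winning $B\subseteq S$, and otherwise defers. Thus $\rho_W(S)=0$ if $S$ contains a winning set, and $\rho_W(S)=1$ otherwise. By (P), the bit $Y_B$ is uniform given $H_S$ whenever $B\not\subseteq S$, also under $P_h$. Guessing costs at least 1, so the rule is Bayes-optimal for every $h$. Buying $h(X^{(0)})$ gives zero loss.

*A binary-label variant.* Draw a fair bit $Y$ and independent $\xi_B\sim\mathrm{Bernoulli}(p)$. Split each pair $(\xi_B,\xi_BY)$ into uniform additive shares over $\mathbb F_2^2$, held by the groups in $B$. The indicators $\xi_B$ again satisfy what the proofs below use from (P). The lower bounds therefore also hold for binary classification, with longer records.

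### B.2 The null student is accurate

Fix a fit, and let $f_0$ be its exact student under $P_0$. Let $e_u(B)$ be the fitting error of $f_0$ under $P_B$, conditional on $X^{(0)}=u$.

**Lemma 3.** *For every fit and every $u$, we have $0\le e_u(B)\le K$ and*
$$\frac1n\sum_Be_u(B)\le\frac{64Ks}{pn}.$$

*Proof.* Condition on $X^{(0)}=u$ throughout. The chain rule and data processing give $e_u(B)\le D_{\rm KL}(P_B\|P_0)=\log(1/p)\le K$.

*Step 1: reduction to posteriors.* Let $V=(H_S,a)$ be the student's input. Put
$$p_B=P_0(\xi_B=1\mid V,z),\qquad \bar p_B=\mathbb E_0[p_B\mid V].$$
Under $P_B$, the pair $(V,z)$ has density $p_B/p$ relative to its null law. Therefore
$$e_u(B)=\frac1p\,\mathbb E_0\Big[p_B\log\frac{p_B}{\bar p_B}\Big].$$
The integrand vanishes when $B\subseteq S$, because then $p_B=\bar p_B=\xi_B$. For the other sets, let $\psi(x)=x\log x-x+1\ge0$. We have
$$\mathbb E_0\Big[p_B\log\frac{p_B}{\bar p_B}\,\Big|\,V\Big]=p\,\mathbb E_0[\psi(p_B/p)\mid V]-p\,\psi(\bar p_B/p)\le p\,\mathbb E_0[\psi(p_B/p)\mid V].$$

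On $[0,2^s]$, the inequality $\psi(x)\le4s(x-1)^2/(x+1)$ holds. For $x\le3$, it follows from $\psi(x)\le(x-1)^2$. For $x\ge3$, it follows from $\psi(x)\le sx$ and $(x-1)^2/(x+1)\ge x/3$. Consequently
$$\sum_Be_u(B)\le\frac{4s}p\,\mathbb E_0\Lambda,\qquad\Lambda=\sum_{B\not\subseteq S}\frac{(p_B-p)^2}{p_B+p}.\tag{2}$$

*Step 2: one example moves few posteriors.* Fix an outcome $(S,a,z,x_S)$ of positive probability. Let
$$\alpha=\mathbb E_0[q(S,a,z\mid W)\mid X_S=x_S].$$
The posterior law of $W$ given this outcome has density at most $1/\alpha$ relative to $P_0(\cdot\mid X_S=x_S)$. This bound accounts for any information carried by the choice of mask. Define
$$Z=\sum_{B\not\subseteq S}\gamma_B(\xi_B-p),\qquad\gamma_B=\frac{p_B-p}{p_B+p}\in[-1,1].$$
Its posterior mean is $\Lambda$. With the even integer $k=4K$, Jensen's inequality gives
$$\Lambda^k\le\alpha^{-1}\,\mathbb E_0[Z^k\mid X_S=x_S].$$

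By (P), this moment equals the corresponding moment for fully independent $\xi_B$. In that case the summands are centered and bounded by one, with total variance at most $p\sum_B\gamma_B^2\le\Lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm\lambda Z}\le e^{\lambda^2\Lambda}$ for $0<\lambda\le1$.

Suppose $\Lambda\ge k$, and take $\lambda=\sqrt{k/\Lambda}$. The inequality $|Z|^k\le(k/(e\lambda))^ke^{\lambda|Z|}$ yields $\mathbb EZ^k\le2(k\Lambda)^{k/2}$. Hence
$$\Lambda\le k(2/\alpha)^{2/k}.$$
This bound is immediate when $\Lambda<k$.

*Step 3: averaging.* The outcome $(S,a,z,x_S)$ has null probability $\alpha P_0(X_S=x_S)$. Thus $\mathbb E_0[1/\alpha]$ is at most the number of triples $(S,a,z)$, which is at most $2^{3K}$. Concavity gives
$$\mathbb E_0\Lambda\le k\,(2^{3K+1})^{2/k}\le16K .$$
Substituting in (2) completes the proof. ∎

### B.3 Policies that do not know the planted set

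**Lemma 4.** *Fix $u$ and a budget-$b$ policy $\pi$. Let $\mathsf{win}$ be the event that $S_\pi$ contains a winning set. Conditional on $X^{(0)}=u$,*
$$\frac1n\sum_BP_B(\mathsf{win})\le\frac{M+1}\kappa .$$

*Proof.* If $B\not\subseteq S$, then (P) shows that $H_S$ has the same law under $P_B$ and $P_0$. Sum over these possible final sets, using (O). This gives
$$P_B(B\subseteq S_\pi)=P_0(B\subseteq S_\pi)=:y_B,\qquad P_B(\mathsf{win})\le P_0(\mathsf{win})+y_B .$$
The budget implies $\sum_By_B\le\binom bt$. Also,
$$P_0(\mathsf{win})\le\sum_BP_0(\xi_B=1,\ B\subseteq S_\pi)=p\sum_By_B .$$
The average in the statement is therefore at most $(p+1/n)\binom bt\le(M+1)/\kappa$. ∎

### B.4 Completing the lower bounds

**Proof of Theorem 1(b).** Draw $h$ with uniform coefficients. For a fixed fit, the error of $f_0$ under $P_h$ is $2^{-d}\sum_ue_u(h(u))$. By Lemma 3, its mean is at most $128K^2/M\le\delta/2$. By pairwise independence, its variance is at most $K^22^{-d}$.

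Chebyshev's inequality shows that $f_0$ fails to be $\delta$-accurate with probability at most $4K^22^{-d}/\delta^2$. Since $\delta\ge2^{-K}$, some $d=O(K+\log(F/\eta))$ makes this at most $\eta/F$. A record is specified by $d+4K^3$ bits.

Answer each fit with $f_0$ when it is $\delta$-accurate, and with the exact student otherwise. Fix the scheme's random seed, and consider the ideal run in which every answer is $f_0$. Its fits and its output do not depend on $h$.

By a union bound, the actual run equals the ideal run except with probability $\eta$ over $h$. By Lemma 4, the ideal output wins with average probability at most $(M+1)/\kappa$. The actual loss, averaged over $h$ and the seed, is thus at least $1-\eta-(M+1)/\kappa$. Some $h$ attains this bound. ∎

**Proof of Theorem 2(b).** Take $M=256K^2/\delta$ and $b=\lfloor(1-\eta)K\rfloor$. Then
$$\kappa\ge(K/b)^t\ge e^{\eta t}\ge2M/\eta .$$
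Apply Theorem 1(b) to the scheme whose output is truncated after $b$ queries. For some instance and some $\delta$-accurate students, the truncated policy finds no winning set with probability at least $1-2\eta$.

On that event, the original policy either stops with loss 1 or buys more than $(1-\eta)K$ groups. Its expected cost is at least $(1-2\eta)(1-\eta)\ge1-3\eta$. Buying $h(X^{(0)})$ costs $t/K$. ∎

**Proof of the converse in Theorem 3.** Let $\mu_W$ be uniform on the winning sets. This teacher does not depend on $h$. By (P), the expected number of winning sets under $P_h$ is $1+p(n-1)\le M+1$. For the policy that buys $h(X^{(0)})$, Jensen's inequality gives $I(\pi)\le\log(M+1)\le\log(257K^2/\delta)$. ∎

## Appendix C. Hidden Pointers: The Round Lower Bound

### C.1 The family

Draw independent uniform $w$-sets $A_1,\dots,A_{r+1}$ and a fair bit $Y$. Put $A_{r+2}=Y$, and encode all of these as vectors in $\mathbb F_2^K$.

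Each group has slots $1,\dots,r+1$. The *plaintext* of slot $j$ in group $m$ consists of the flag $\mathbf 1\{m\in A_j\}$ and a share $\tau_{m,j}\in\mathbb F_2^K$. The shares are uniform subject to
$$\sum_{m\in A_j}\tau_{m,j}=A_{j+1}.$$
The mandatory evidence is a single slot, numbered 0, with plaintext $A_1$.

Slot $r+1$ is stored as plaintext. Every other plaintext $x$ is stored as $(u,x+g(u))$. Here $u\in\mathbb F_2^d$ is a fresh uniform nonce, and the *cipher* $g$ is an affine map specific to that group and slot. An instance is a choice of all ciphers. We draw them independently and uniformly, so a cipher's values at two distinct nonces are independent and uniform.

The terminal rule decodes $Y$ if it sees $w$ raised flags in slot $r+1$, and otherwise defers. Deferring costs 1 and a wrong answer costs 2. Following the pointers gives zero loss with at most $t$ queries.

For fixed ciphers, the posterior of $(A_1,\dots,A_{r+2})$ given $H_S$ is a product measure. Indeed, the observed part of slot $i\ge1$ specifies $A_i\cap S$. If it contains $w$ raised flags, it also specifies $A_{i+1}$. Otherwise its shares are uniform. Slot 0 specifies $A_1$. Two consequences follow.

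- The terminal rule is Bayes-optimal, since $Y$ is uniform unless $A_{r+1}\subseteq S$.
- Given $H_S$, the joint law of $Y$ and the unobserved plaintexts in slots above $j$ depends only on the observed plaintexts in slots $j,\dots,r+1$.

### C.2 One round reveals one slot

**Lemma 5.** *Fix $1\le j\le r$, the ciphers of slots above $j$, and a fit $q$. Suppose $\beta=2^{3K}K2^{-d/2}\le1$. There is a student, determined by $q$ and the ciphers of slots $j$ and above, whose fitting error has mean at most $4\beta\log(e2^K/\beta)$. The mean is over the ciphers of slots $0,\dots,j$.*

*Proof.* For a mask $S$, form $W^S$ by replacing slots $1,\dots,j$ of every group outside $S$ with fresh uniform strings. For fixed ciphers, define
$$\nu(S,a,z,x)=\mathbb E[\mathbf 1\{H_S=x\}\,q(S,a,z\mid W)].$$
Define $\widetilde\nu$ in the same way, using $q(S,a,z\mid W^S)$.

*The two measures are close.* Fix $(S,a,z)$, and condition on everything except the nonces and ciphers of the replaced slots. This fixes $H_S$. Consider the average of $q(S,a,z\mid W)$ over those nonces, as a function of those ciphers. Its mean is the corresponding average of $q(S,a,z\mid W^S)$.

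Two nonce vectors give independent terms unless they agree in some slot. For independent uniform nonce vectors, this has probability at most $K^22^{-d}$. The variance of the average is therefore at most $K^22^{-d}$. Applying Cauchy–Schwarz and summing over $(S,a,z)$ gives
$$\mathbb E\|\nu-\widetilde\nu\|_1\le\beta .$$

*The student.* Let $\widetilde f(z\mid H_S,a)$ be proportional to $\mathbb E[q(S,a,z\mid W^S)\mid H_S]$. By the second consequence in C.1, this is given by a formula involving only $H_S$, $q$ and the ciphers of slots $j$ and above. Use that formula on all inputs, with the uniform distribution wherever it is undefined. The triangle inequality gives
$$\mathbb E_\nu\|\bar p-\widetilde f\|_1\le2\|\nu-\widetilde\nu\|_1 .$$

Set $f=(1-\beta)\widetilde f+\beta\,\mathrm{Unif}$. Its mean $\ell_1$ error is at most $4\beta$, and $f\ge\beta2^{-K}$. The function $\psi$ from B.2 satisfies $\psi(x)\le|x-1|\max\{1,\log x\}$. Hence
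$$D_{\rm KL}(\bar p\|f)=\sum_zf_z\,\psi(\bar p_z/f_z)\le\|\bar p-f\|_1\log(e2^K/\beta).$$
Taking expectations proves the lemma. ∎

### C.3 Proof of Theorem 4

Choose $d=O(K+\log(F/(\delta\eta)))$ so that the bound in Lemma 5 is at most $\delta\eta/F$. Fix the scheme's seed.

In the ideal run, answer round $i$ with the students of Lemma 5 for $j=r+1-i$. By induction, the fits in that round depend only on ciphers of slots above $j$, so the lemma applies. By Markov's inequality and a union bound, all ideal answers are $\delta$-accurate except with probability $\eta$ over the ciphers. The actual run uses these answers until one is inaccurate, and exact students from then on.

The ideal output $\pi$ does not depend on the cipher of slot 0. Averaged over that cipher, the mandatory evidence is independent noise. We may therefore regard $\pi$ as a randomized policy that sees only the plaintexts of the groups it buys.

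Let $P^\circ$ be the law in which all shares are independent and uniform. If $S$ contains none of $A_1,\dots,A_{r+1}$, its plaintexts have the same conditional law under $P^\circ$ as under the true law. Summing over final sets shows that the probability that $S_\pi$ contains some $A_j$ is the same under both laws.

Under $P^\circ$, fix $j$ and condition on the policy's randomness, all shares, and all sets other than $A_j$. The policy then probes membership in a uniform $w$-set. Whatever order it chooses, its flags are distributed as draws without replacement. Thus
$$P^\circ(A_j\subseteq S_\pi)\le\binom bw\Big/\binom Kw\le(b/K)^w .$$

The loss is 1 unless $A_{r+1}\subseteq S_\pi$. A union bound over $j$ shows that the ideal output has average loss at least $1-(r+1)(b/K)^w$. The actual run differs from it with probability at most $\eta$. Averaging over the seed and fixing a worst choice of ciphers completes the proof. ∎
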